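\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\begin{center}
{\Large \bf The possible dimensions of stopping models closed under pgf composition, with and without mass at zero}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

A randomly stopped sum is an idempotent transformation of statistical models only if its stopping model is closed under composition of probability generating functions (pgfs). By a theorem of Valero and Ginebra, such a model is one-dimensional and commutative if it is finite-dimensional, connected and smooth, has a non-empty interior, and puts no mass at zero. We study arbitrary composition-closed families of distributions on the non-negative integers, and measure their size by the supremum $d$ of the topological dimensions of their compact subfamilies. We prove that $d\in\{0,1,2,\infty\}$. If $d=2$, or if $d=1$ and the model is connected or has a member with mean larger than one, a single analytic change of variable turns all its pgfs into affine maps. For models without mass at zero, $0<d<\infty$ already forces $d=1$ and commutativity, with no assumption of smoothness or connectedness. With mass at zero this fails: every distribution on the positive integers with a finite exponential moment gives rise to a different non-commutative model with $d=2$.

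\section{Introduction}

Summing a random number $N$ of independent observations, or taking their maximum or minimum, is a standard way of enlarging a statistical model. When the distribution of $N$ ranges over a stopping model $\cN$, applying the construction twice amounts to composing two pgfs of $\cN$. For the second application to add nothing, $\cN$ has to be closed under pgf composition. The geometric model of Marshall and Olkin (1997) is the best known case.

Much of the work on composition semigroups of pgfs concerns commuting families. These arise in random stability (Bunge, 1996; Sarantsev, 2026) and in the embedding of Galton--Watson processes in continuous time (Karlin and McGregor, 1968; Goryainov, 2002). Valero and Ginebra (2026, Theorem 4) explain their prominence. Their theorem states that a finite-dimensional composition-closed model is a commuting one-parameter family, provided that it is connected, has a non-empty interior, has continuously differentiable probabilities, and is \emph{positive}, meaning that $\Pr(N=0)=0$ for all its members.

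Their paper leaves aside models with mass at zero, which are the usual ones for randomly stopped sums. For these the conclusion is false. The zero-modified geometric distributions, and more generally the power-fractional distributions of Sagitov and Lindo (2016) and Alsmeyer and Hoang (2025), form non-commutative two-parameter semigroups. We know of no earlier result that bounds the dimension of such models or describes their form.

Here we drop positivity together with the three regularity assumptions. Let $d(\cN)$ be the supremum of the topological dimensions of the compact subsets of $\cN$. Our main result, Theorem \ref{thm:main}, shows that a composition-closed model with $0<d(\cN)<\infty$ has the following properties.
\begin{enumerate}
\item $d(\cN)\le 2$.
\item If $d(\cN)=2$, or $\cN$ is connected, or some member has mean larger than one, then all the pgfs have the form $L^{-1}(aL(t)+b)$ for one increasing analytic function $L$.
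\item If $d(\cN)=1$ and $\cN$ is path-connected, then the pgfs commute.
\end{enumerate}
For positive models, Theorem \ref{thm:pos} obtains commutativity and the parametrization by $\Pr(N=1)$ from closure and $0<d(\cN)<\infty$ alone. This contains the theorem of Valero and Ginebra, and our proof does not use it. Examples show that the bound $2$ is attained and that the conditions in the last two statements cannot be omitted.

Like Valero and Ginebra, we exploit the fact that composing families cannot raise the dimension indefinitely, together with Lie's bound for algebras of vector fields on a line. There are two new difficulties. First, the model has no differentiable structure. The solution of Hilbert's fifth problem for cancellative semigroups (Brown and Houston, 1987; see Hofmann, 1994) assumes a manifold, which we do not have. We produce an analytic arc inside the model by combining a cohomological argument in the spirit of Bing and Borsuk (1965) and Lawson and Madison (1970) with the averaging method of Cartan (1935). Second, the pgfs may have no common fixed point other than $t=1$, where they need not be analytic. We use their convexity near that point to exclude the three-dimensional Lie algebra.

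Section 2 fixes the notation, and Section 3 introduces the models that appear in the classification. Section 4 presents the main result. Section 5 applies it to positive models and to models that contain Bernoulli variables, Section 6 gives examples, and Section 7 discusses what remains open. The propositions are proved in the appendices.

\section{Basic definitions and notation}

\subsection{Stopping models}

Let $\cP$ be the set of pgfs $h(t)=\sum_{i\ge0}p_it^i$ with $h(1)=1$ and $p_0<1$, with the distance $\|f-g\|=\sum_i|p_i(f)-p_i(g)|$. A stopping model $\cN$ is any non-empty family of distributions with pgfs in $\cP$. We identify it with its set of pgfs $\cH\subset\cP$. The variable $N_I\equiv1$ has pgf $\id$, and $\D$ is the open unit disc. Excluding $N\equiv0$ is harmless, since a composition of non-constant pgfs is non-constant.

We use the following standard facts freely.
\begin{enumerate}
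\item A sequence in $\cP$ converges to $h\in\cP$ if and only if it converges to $h$ pointwise on some open subinterval of $(0,1)$, by the theorems of Vitali and Scheff\'e. Moreover $\sup_{\D}|f-g|\le\|f-g\|$.
\item Each $h\in\cP$ maps $\D$ into $\D$ and has $h'>0$ on $(0,1)$. Composition is jointly continuous on $\cP$, and it is cancellative on both sides.
\item A pgf $h\ne\id$ has a fixed point $q\in[0,1)$ if and only if its mean $h'(1)$ lies in $(1,\infty]$. In that case $q$ is unique, $h'(q)<1$, and the iterates of every point of $[0,1)$ converge to $q$.
\end{enumerate}

\subsection{Dimension of a stopping model}

We write $\dim$ for the covering dimension; see Hurewicz and Wallman (1941) for the results of dimension theory used below. A continuum is a compact connected metric space with more than one point.

\begin{definition}
The dimension of a stopping model is
$$d(\cN)=\sup\{\dim X\mid X\subset\cH\text{ is compact}\}.$$
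\end{definition}

Thus $d(\cN)>0$ if and only if $\cH$ contains a continuum. By the countable sum theorem, $d(\cN)=\dim\cH$ whenever $\cH$ is a countable union of compact sets.

\begin{remark}\label{rem:dim}
If $\cN$ has a continuous identifiable parametrization by a $\sigma$-compact subset of $\R^m$, the sum theorem gives $d(\cN)\le m$. The same bound holds, without identifiability, when the $p_i$ are $C^1$ functions on an $m$-dimensional manifold. Indeed, on a compact $X\subset\cH$ the maps $(p_0,\dots,p_k)$ have images of Hausdorff dimension at most $m$, and the diameters of their fibres tend to zero uniformly as $k\to\infty$. Hence the models in Theorem 4 of Valero and Ginebra (2026) satisfy $0<d(\cN)<\infty$.
\end{remark}

\subsection{Closure under pgf composition and statistical stability}

\begin{definition}
A stopping model is closed under pgf composition if $f\circ g\in\cH$ for all $f,g\in\cH$.
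\end{definition}

The $\cN$-stopped sum of a statistical model $\mathcal X$ is obtained by applying every $h\in\cH$ to every characteristic function of $\mathcal X$. For positive $\cN$, the $\cN$-stopped maximum and minimum are obtained in the same way from distribution and survival functions. Following Valero and Ginebra (2026), such a transformation is called \emph{statistically stable} if it is idempotent.

Stability implies closure: take $\mathcal X=\{N_I\}$ for sums, and a single uniform variable for extremes. Conversely, a composition-closed model that contains $N_I$ gives a stable transformation that extends every $\mathcal X$.

\section{Stopping models that preserve a vector field}

The classification involves three nested classes of models. We begin with the largest.

\begin{definition}
A stopping model \emph{preserves a vector field} if there are a real analytic function $E\not\equiv0$ on $(0,1)$ and constants $a_h\neq0$ such that
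\begin{equation}\label{eq:E}
h'\,E=a_h\,E\circ h\qquad\text{for all }h\in\cH .
\end{equation}
\end{definition}

\begin{definition}
A \emph{linearizing function} is a real analytic function $L$ on $[0,1)$ with $L(0)=0$, $L'>0$ on $(0,1)$ and $L(1^-)=\infty$. A stopping model is \emph{affine} if, for some linearizing function $L$,
\begin{equation}\label{eq:L}
h(t)=L^{-1}\bigl(a_hL(t)+b_h\bigr),\qquad a_h>0,\ b_h\ge0,\qquad\text{for all }h\in\cH .
\end{equation}
Its parameter space is $\mathcal D=\{(a_h,b_h)\mid h\in\cH\}$.
\end{definition}

An affine model preserves $E=1/L'$, and the parameters of $f\circ g$ are $(a_fa_g,\,a_fb_g+b_f)$.

\begin{definition}
A \emph{Koenigs model} with fixed point $q\in[0,1)$ is one of the form
$$\cH=\{K^{-1}(\theta K(t))\mid\theta\in\Theta\},\qquad\Theta\subset(0,1],$$
where $K(q)=0$, $K'(q)=1$ and $K-K(0)$ is a linearizing function.
\end{definition}

A Koenigs model is affine and commutative, and $\theta=h'(q)$. For $q=0$ one has $\theta=\Pr(N=1)$, as in Valero and Ginebra (2026). The next result, proved in Appendix 1, bounds the size of all these models.

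\begin{proposition}\label{prop:plane}
Suppose that $\cN$ preserves $E$, and let $x_0\in(0,1)$ satisfy $E(x_0)\ne0$. Then $h\mapsto(h(x_0),a_h)$ is continuous and injective on $\cH$, and $d(\cN)\le2$. If $\cN$ is affine, then $h\mapsto(a_h,b_h)$ is a homeomorphism onto $\mathcal D$, and $d(\cN)=2$ if and only if $\mathcal D$ has a non-empty interior in $\R^2$.
\end{proposition}

\section{Composition-closed finite-dimensional models}

In Propositions \ref{prop:arc} to \ref{prop:one}, the model $\cN$ is closed under pgf composition and $0<d(\cN)<\infty$.

\subsection{Preliminary notation and results}

A family $h_\lambda\in\cH$, indexed by an open set $U\subset\R^k$, is \emph{analytic} if $(\lambda,t)\mapsto h_\lambda(t)$ extends holomorphically to a complex neighborhood of $U\times\D$. When $U$ is an interval we call it an \emph{analytic arc}. The first result, proved in Appendix 2, replaces the assumption of smoothness.

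\begin{proposition}\label{prop:arc}
The set $\cH$ contains a non-constant analytic arc.
\end{proposition}

The \emph{velocity} of an analytic arc $h_\tau$ at a given $\tau$ is the function $\partial_\tau h_\tau/h_\tau'$. It is meromorphic on $\D$, and real and finite on $(0,1)$. For such functions, and $h\in\cP$, put
$$h^*Y=\frac{Y\circ h}{h'},\qquad [X,Y]=XY'-X'Y .$$
The map $h^*$ is linear and injective, and it preserves the bracket. Let $V$ be the real span of all velocities of all analytic arcs in $\cH$, and let $n$ be its dimension as a vector space.

\begin{proposition}\label{prop:lie}
One has $1\le n\le d(\cN)$, $[V,V]\subset V$, and $h^*V=V$ for every $h\in\cH$.
\end{proposition}

The last identity holds also for pgfs that lie on no arc of $\cH$. This is why connectedness can be dispensed with.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\cN$ be a stopping model closed under pgf composition, with mass at zero allowed, such that $0<d(\cN)<\infty$.
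\begin{enumerate}
\item[(i)] The model preserves a vector field, and $d(\cN)\le2$.
\item[(ii)] If $d(\cN)=2$, or $\cN$ is connected, or some member of $\cN$ has mean in $(1,\infty]$, then $\cN$ is affine.
\item[(iii)] If $d(\cN)=2$, then $L$ is unique up to a positive factor, $\mathcal D$ has a non-empty interior, and $\cN$ is not commutative.
\item[(iv)] If $d(\cN)=1$ and $\cN$ is path-connected, then $\cN$ is commutative. Either it is a Koenigs model with $\Theta=(0,\theta_*)$ or $(0,\theta_*]$, or its pgfs are $L^{-1}(L+b)$ with $b$ ranging over $(b_*,\infty)$ or $[b_*,\infty)$.
\end{enumerate}
\end{theorem}

Together with Proposition \ref{prop:plane}, this shows that a composition-closed model containing a continuum has finite dimension if and only if it preserves a vector field.

The proof separates the cases $n\ge2$ and $n=1$. The next two propositions, like Proposition \ref{prop:lie}, are proved in Appendix 3.

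\begin{proposition}\label{prop:two}
If $n\ge2$, then $n=2$, the model is affine, and $\mathcal D$ has a non-empty interior. The function $L$ is unique up to a positive factor, and $V$ is spanned by $1/L'$ and $L/L'$.
\end{proposition}

\begin{proposition}\label{prop:one}
If $n=1$ and $V=\R E$, then $\cN$ preserves $E$ and $d(\cN)=1$. Let $Z$ be the set of zeros of $E$ in $[0,1)$. One of the following holds.
\begin{enumerate}
\item[(a)] $Z=\{q\}$, and $\cN$ is a Koenigs model with fixed point $q$.
\item[(b)] $Z$ is empty, $\cN$ is affine with $L'=\pm1/E$, and $\mathcal D$ contains a segment $\{(a_0,b_0+\tau)\mid|\tau|<\epsilon\}$.
\item[(c)] $Z$ is infinite, $\cN$ is disconnected, and all its members have mean at most one.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Propositions \ref{prop:plane}, \ref{prop:lie}, \ref{prop:two} and \ref{prop:one}, the model preserves a vector field and $d(\cN)=n\in\{1,2\}$. This gives (i). Each hypothesis in (ii) excludes case (c), and in all other cases the model is affine. Statement (iii) follows from Proposition \ref{prop:two}, because no non-empty open set of affine maps is commutative.

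For (iv), only cases (a) and (b) can occur. In case (a), $\Theta$ is a non-degenerate subinterval of $(0,1]$ closed under multiplication, so its left endpoint is $0$.

In case (b), suppose that $a_h$ is not constant along some path in $\cH$. By subdividing, we find a subpath on which $a_h$ is not constant and $a_0b_h$ varies by less than $\epsilon$. For $h$ on this subpath and $|\tau|<\epsilon$, closure gives
$$(a_0a_h,\ a_0b_h+b_0+\tau)\in\mathcal D .$$
These points cover a rectangle, contradicting $d(\cN)=1$. Hence $a_h$ is constant on $\cH$, and $a_{h\circ h}=a_h^2$ shows that the constant is $1$. The values of $b_h$ then form a non-degenerate subinterval of $[0,\infty)$ closed under addition, which is a half-line.
\end{proof}

\section{Models that are positive or that include Bernoulli variables}

\subsection{Positive models}

A model is positive when all its pgfs fix $0$. The following result allows any common fixed point below one.

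\begin{theorem}\label{thm:pos}
Let $\cN$ be closed under pgf composition, with $0<d(\cN)<\infty$, and suppose that all its pgfs fix a point $q\in[0,1)$. Then $d(\cN)=1$, and $\cN$ is a Koenigs model with fixed point $q$. In particular its pgfs commute. The set $\Theta$ contains an interval $(0,\epsilon)$, and it equals $(0,\theta_*)$ or $(0,\theta_*]$ if $\cN$ is connected.
\end{theorem}

\begin{proof}
If the model is affine, then $\mathcal D$ lies on the line $b=(1-a)L(q)$. This excludes $n\ge2$ and case (b) of Proposition \ref{prop:one}. Case (c) is excluded because every member other than $N_I$ has mean larger than one. So case (a) holds, with the same $q$ by uniqueness of the fixed point.

Since $d(\cN)>0$, the semigroup $\Theta$ contains an interval $(\theta_1,\theta_2)$ with $0<\theta_1<\theta_2<1$. As in Valero and Ginebra (2026, Theorem 3), the intervals $(\theta_1^k,\theta_2^k)\subset\Theta$ overlap for large $k$, and so they cover some $(0,\epsilon)$. If $\cN$ is connected, then $\Theta$ is an interval.
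\end{proof}

By Remark \ref{rem:dim}, the case $q=0$ contains Theorem 4 of Valero and Ginebra (2026). Combining the two theorems with Subsection 2.3 gives the following.

\begin{corollary}
If the $\cN$-stopped sum is statistically stable, then $d(\cN)\in\{0,1,2,\infty\}$. If $\cN$ is positive and the $\cN$-stopped sum, maximum or minimum is statistically stable, then $d(\cN)\in\{0,1,\infty\}$.
\end{corollary}

The values $0,1,2,\infty$ are attained by $\{N_I\}$, the geometric model, Example \ref{ex:pf} below, and the model of all positive variables.

\subsection{Models that include Bernoulli variables}

A sum stopped by a Bernoulli variable, with pgf $1-p+pt$ and $0<p\le1$, adds mass at zero to the original distribution. Requiring a finite-dimensional closed model to include these variables singles out the power-fractional families.

\begin{theorem}\label{thm:bern}
Let $\cN$ be closed under pgf composition, with $d(\cN)<\infty$. Suppose that it contains the Bernoulli variables for all $p$ in a non-empty open interval, and some variable that is not Bernoulli. Then either all its pgfs have the form $1-c(1-t)^a$, or there is one $\alpha\in(0,1]$ such that all have the form
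\begin{equation}\label{eq:pf}
h(t)=1-\bigl(a(1-t)^{-\alpha}+c\bigr)^{-1/\alpha}.
\end{equation}
If some non-Bernoulli member has a finite second moment, then \eqref{eq:pf} holds with $\alpha=1$, and all members are zero-modified geometric.
\end{theorem}

\begin{proof}
The Bernoulli arc has velocity $(t-1)/p$, so $1-t\in V$. If $n=1$, Proposition \ref{prop:one}(b) applies with $L=-\log(1-t)$. If $n=2$, Proposition \ref{prop:two} gives $(1-t)L'=\alpha L+\beta$ for some real $\alpha,\beta$. In both cases $L$ is proportional to $((1-t)^{-\alpha}-1)/\alpha$, read as $-\log(1-t)$ when $\alpha=0$. As $L$ is unbounded, $\alpha\ge0$.

If $\alpha=0$, then \eqref{eq:L} gives $h=1-c(1-t)^a$. By convexity a non-Bernoulli member has $a<1$, and hence an infinite mean. If $\alpha>0$, then \eqref{eq:L} gives \eqref{eq:pf}, and
$$h''(t)=(1+\alpha)\,ac\,(1-t)^{\alpha-1}\bigl(a+c(1-t)^\alpha\bigr)^{-2-1/\alpha}.$$
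For a non-Bernoulli member, $h''$ is positive and non-decreasing on $(0,1)$. This forces $\alpha\le1$, and $h''(1^-)$ is then finite only if $\alpha=1$.
\end{proof}

\section{Examples of composition-closed stopping models}

\subsection{Two-dimensional models}

\begin{example}\label{ex:pf}
Fix $\alpha\in(0,1]$. The functions \eqref{eq:pf} with $a>0$, $c\ge0$ and $a+c\ge1$ are pgfs (Sagitov and Lindo, 2016; for $c=0$ they are Bernoulli). They form a connected composition-closed model of dimension two that contains $N_I$. Its positive members, those with $a+c=1$, make up Examples 2 and 3 of Valero and Ginebra (2026).
\end{example}

The next example shows that the power-fractional families are far from the only two-dimensional ones. Conjugating a closed model by a pgf is a device that Valero and Ginebra (2025, 2026) apply to the geometric model.

\begin{example}
Let $g\in\cP$ have $g(0)=0$ and radius of convergence larger than one, and put $L=-\log(1-g)$. Let $\cN_g$ consist of all the functions $L^{-1}(aL+b)$, with $a>0$ and $b\ge0$, that are pgfs. This model is closed under composition and contains $N_I$. We show that $d(\cN_g)=2$.

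Near $w=0$ write $g^{-1}(1-w)=1-\sum_{j\ge1}\kappa_jw^j$, where $\kappa_1>0$ and $|\kappa_j|\le R^j$ for some $R$. For large $b$,
$$L^{-1}(aL+b)=P\circ g,\qquad P(t)=1-\sum_{j\ge1}\kappa_je^{-jb}(1-t)^{ja}.$$
Let $a\in[1/3,2/3]$ and $w_k=(1+k)^{-1-a}$. The positive constants below do not depend on $a$. For $k\ge1$, the coefficient of $t^k$ in $(1-t)^a$ lies between $-Cw_k$ and $-cw_k$. Splitting the sum at $k/2$ gives $\sum_{i=0}^kw_iw_{k-i}\le Cw_k$. By induction on $j$, the coefficient of $t^k$ in $(1-t)^{ja}$ is at most $C_1^jw_k$ in absolute value. Therefore, for $k\ge1$, the coefficient of $t^k$ in $P$ is at least
$$w_k\Bigl(c\kappa_1e^{-b}-\sum_{j\ge2}(C_1Re^{-b})^j\Bigr).$$
For all large $b$ this is positive, and so is $P(0)$. Since $P(1)=1$, both $P$ and $P\circ g$ are pgfs. Hence $\mathcal D$ has a non-empty interior.

Different $g$ give different models. If $\cN_g=\cN_{\tilde g}$, Theorem \ref{thm:main}(iii) gives $1-\tilde g=(1-g)^\gamma$ for some $\gamma>0$. Both $1-g$ and $1-\tilde g$ have a simple zero at $1$, so $\gamma=1$.
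\end{example}

\subsection{Disconnected one-dimensional models}

\begin{example}
Restrict Example \ref{ex:pf} to $a\in\{2^j\mid j\in\mathbb Z\}$. The resulting model is composition-closed, one-dimensional and not commutative. So path-connectedness cannot be omitted from Theorem \ref{thm:main}(iv), although Theorem \ref{thm:pos} does not need it.
\end{example}

\begin{example}
We construct a composition-closed model of dimension one that is not affine. It shows that case (c) of Proposition \ref{prop:one} occurs, and that Theorem \ref{thm:main}(ii) needs a hypothesis.

The map $\eta(t)=1+(1-t)^{-1/2}$ sends $\Omega=\mathbb C\setminus[1,\infty)$ onto $\{\operatorname{Re}\eta>1\}$, and $[0,1)$ onto $[2,\infty)$. The vector field $v(\eta)=\eta^{-1}\sin(2\pi\log_2\eta)$ satisfies $|v|\le C/|\eta|$ on the right half-plane. For small real $\tau$, its flow $\Psi_\tau$ is therefore defined on $\{\operatorname{Re}\eta>1\}$, with $|\Psi_\tau(\eta)-\eta|\le C|\tau|/|\eta|$. Let
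$$f_\tau(t)=1-\bigl(2\Psi_\tau(\eta(t))-1\bigr)^{-2},$$
which is the map $2\Psi_\tau$ written in the variable $t$. One has $f_0(0)=8/9$, $f_0'(0)=2/27$ and
$$f_0''(t)=3(1-t)^{-1/2}\,(3-S(t))^{-4},\qquad S(t)=1-\sqrt{1-t}.$$
Since $S$ is a pgf, the $k$-th coefficient of $f_0$ is at least $c(1+k)^{-5/2}$ for all $k\ge0$. On $\Omega$,
$$|f_\tau-f_0|\le C|\tau||\eta|^{-4}\le C|\tau||1-t|^2 .$$
For $k\ge3$, moving the contour in Cauchy's formula onto the slit bounds the $k$-th coefficient of $f_\tau-f_0$ by $C|\tau|\int_1^\infty(x-1)^2x^{-k-1}dx=O(|\tau|k^{-3})$. The first three coefficients are $O(|\tau|)$. As $f_\tau(1^-)=1$, there is $\epsilon>0$ such that $f_\tau$ is a pgf for $|\tau|\le\epsilon$.

Let $\cH$ be the semigroup generated by these pgfs. Since $v(2^j)=0$ for $j\ge1$, the flow on $[2,\infty)$ exists for all times. Since $v(2\eta)=v(\eta)/2$, one has $\Psi_\tau(2\eta)=2\Psi_{\tau/4}(\eta)$. The compositions of $k$ generators are thus the maps $2^k\Psi_\sigma$ with $\sigma$ in a compact interval. So $\cH$ is a countable union of arcs, and its dimension is one. All the $f_\tau$ agree at the infinitely many points where $\eta=2^j$, whereas two distinct pgfs of an affine model agree at no more than one point of $[0,1)$.
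\end{example}

\section{Discussion}

A stable randomly stopped sum with a finite-dimensional stopping model adds at most two continuous parameters, and it can add two only if the stopping variable may vanish. For positive closed models that contain a continuum, commutativity follows from finite dimension alone.

Two boundaries of the results should be noted. Models with $d(\cN)=0$ are not covered, and no similar structure is possible for them, since any countable set of pgfs generates one. Also, the exclusion of dimension three depends on $h(1)=1$. The functions $p_0+p_1t/(1-rt)$ with non-negative coefficients and total mass at most one form a three-parameter semigroup.

We do not determine which linearizing functions belong to two-dimensional models, nor the set of pairs $(a,b)$ for which a given $L^{-1}(aL+b)$ is a pgf. These questions extend the one that Valero and Ginebra (2026) raise for Koenigs functions.

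\section*{Appendix 1: Proof of the proposition in Section 3}

\begin{proof}[Proof of Proposition \ref{prop:plane}]
By \eqref{eq:E}, $E(h(x_0))\ne0$ and $a_h=h'(x_0)E(x_0)/E(h(x_0))$, which is continuous in $h$. Near $x_0$, the function $y=h(x)$ solves $y'=a_hE(y)/E(x)$. Thus $h(x_0)$ and $a_h$ determine $h$ near $x_0$, and hence everywhere. Every compact subset of $\cH$ therefore embeds in $\R^2$.

For an affine model, $b_h=L(h(0))$ and $a_h=(L(h(1/2))-b_h)/L(1/2)$ are continuous in $h$. By \eqref{eq:L}, convergence of the parameters implies pointwise convergence of the pgfs. The last claim follows because a subset of $\R^2$ has dimension two if and only if it has interior points.
\end{proof}

\section*{Appendix 2: Existence of analytic arcs}

We need two lemmas. The first says that a top-dimensional piece of a space cannot be moved off itself, except near its edge. It adapts the arguments on membranes and inner points in Bing and Borsuk (1965) and Lawson and Madison (1970).

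Here $H^*$ denotes \v Cech cohomology with integer coefficients. On compact pairs it satisfies continuity and strong excision (Spanier, 1966, Chapter 6). By Alexandroff's theorem (Hurewicz and Wallman, 1941, Chapter VIII), the dimension of a finite-dimensional compact metric space $X$ is the largest $k$ such that $H^k(X,A)\ne0$ for some closed $A\subset X$.

\begin{lemma}\label{lem:top}
Let $X$ be a compact metric space of dimension $d$, with $1\le d<\infty$. There are compact sets $A\subsetneq M\subset X$ with the following property. Let $C$ be a continuum, $Y$ a compact metric space with $\dim Y\le d$, and $F:M\times C\to Y$ a continuous map such that every $F_c=F(\cdot,c)$ is injective. Then
$$F_c(M)\setminus F(A\times C)\subset F_{c'}(M)\qquad\text{for all }c,c'\in C .$$
\end{lemma}

\begin{proof}
Choose a closed set $A$ and a non-zero class in $H^d(X,A)$. By continuity and Zorn's lemma, there is a minimal closed set $M\supset A$ on which this class has a non-zero restriction $\xi\in H^d(M,A)$. Clearly $M\ne A$.

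Suppose that the inclusion fails for some $c,c'$. Identify $M$ with $F_c(M)$, and put $B=F(A\times C)\cup F_{c'}(M)$. Then $M\cap B$ is a proper closed subset of $M$ that contains $A$. By minimality, $\xi$ vanishes in $H^d(M\cap B,A)$. It therefore comes from a class in $H^d(M,M\cap B)\cong H^d(M\cup B,B)$. Since $H^{d+1}(Y,M\cup B)=0$, that class extends to some $\zeta\in H^d(Y,B)$.

For each $e\in C$, the map $F_e$ sends $(M,A)$ into $(Y,B)$. We have $F_c^*\zeta=\xi\ne0$, while $F_{c'}^*\zeta=0$ because $F_{c'}(M)\subset B$. However, $e\mapsto F_e^*\zeta$ is locally constant. Indeed, let $\pi:M\times C\to M$ be the projection. The class $F^*\zeta-\pi^*F_e^*\zeta$ vanishes on $(M,A)\times\{e\}$, so by continuity it vanishes on $(M,A)\times U$ for a closed neighborhood $U$ of $e$. This contradicts the connectedness of $C$.
\end{proof}

The second lemma uses Bernstein's classical argument for separately analytic functions.

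\begin{lemma}\label{lem:an}
Let $h_\tau\in\cP$ for real $\tau$ near $\tau_0$. If $(\tau,t)\mapsto h_\tau(t)$ is real analytic near $(\tau_0,x_0)$ for some $x_0\in(0,1)$, then $h_\tau$ is an analytic arc for $\tau$ near $\tau_0$.
\end{lemma}

\begin{proof}
After an affine change of $\tau$, we may assume that $\tau_0=0$ and that $h_\tau(t)$ extends to a bounded holomorphic function on $\{|\tau|<2\}\times\Delta$, where $\Delta\subset\D$ is a disc around $x_0$. In particular $\tau\mapsto h_\tau\in\cP$ is continuous on $[-1,1]$. The Chebyshev coefficients
$$\gamma_k(t)=\frac2\pi\int_0^\pi h_{\cos s}(t)\cos(ks)\,ds$$
are holomorphic and bounded by $2$ on $\D$. On $\Delta$ they decay geometrically, uniformly in $t$. Apply the three circles theorem after an automorphism of $\D$ that sends $x_0$ to $0$. It shows that the $\gamma_k$ decay geometrically on every compact subset of $\D$, at a rate that depends on the subset. Hence the Chebyshev series of $h_\tau(t)$ converges locally uniformly on a complex neighborhood of $(-1,1)\times\D$.
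\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:arc}]
Apply Lemma \ref{lem:top} to a compact $X\subset\cH$ of dimension $d(\cN)$. Fix $m_0\in M\setminus A$, and fix a point $c_0$ of some continuum in $\cH$.

Let $D_\rho$ be the disc of radius $\rho$ centered at $y_0=m_0(1/2)\in(0,1)$. Choose $r$ so small that $D_{5r}\subset\D$, that $c_0$ is injective on $D_{5r}$, and that $m_0$ has a local inverse $\sigma:D_{5r}\to\D$ with $\sigma(y_0)=1/2$. For $m\in M$ write $\hat m=m\circ\sigma$, so that
\begin{equation}\label{eq:hat}\tag{A.1}
|\hat m(z)-z|\le\|m-m_0\|\qquad\text{on }D_{5r}.
\end{equation}
Choose $0<\delta\le r/16$ such that $M_0=\{m\in M\mid\|m-m_0\|\le\delta\}$ does not meet $A$.

\emph{Step 1: small displacements inside $M$.} The compact sets $c_0\circ M_0$ and $c_0\circ A$ are disjoint. Every point of a continuum lies in subcontinua of arbitrarily small diameter (Nadler, 1992, Chapter V). So there is a continuum $C\subset\cH$ containing $c_0$ for which $C\circ M_0$ and $C\circ A$ are disjoint.

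The set $Y=C\circ M$ is a compact subset of $\cH$, and so $\dim Y\le d(\cN)$. Apply Lemma \ref{lem:top} with $F(m,c)=c\circ m$. For each $c\in C$ and $m\in M_0$, it gives a unique $T_cm\in M$ with
$$c_0\circ T_cm=c\circ m .$$
The map $m\mapsto c_0\circ m$ is a homeomorphism of the compact set $M$ onto its image. It follows that $\|T_cm-m\|\to0$ as $c\to c_0$, uniformly on $M_0$.

\emph{Step 2: the iterates leave $M_0$.} Take $c_j\in C\setminus\{c_0\}$, for $j\ge1$, with $c_j\to c_0$. Put $m_{j,0}=m_0$, and $m_{j,k+1}=T_{c_j}m_{j,k}$ as long as $m_{j,k}\in M_0$. Suppose that, for some $j$, this sequence stays in $M_0$. For $x\in[0,1]$ we have
$$c_0(m_{j,k+1}(x))=c_j(m_{j,k}(x)).$$
Both $c_0$ and $c_j$ are strictly increasing, so $m_{j,k}(x)$ is monotone in $k$. By compactness, $m_{j,k}$ converges to some $m\in M_0$. Then $c_0\circ m=c_j\circ m$, and so $c_j=c_0$, a contradiction.

Let $k_j$ be the first index with $m_{j,k_j}\notin M_0$. By Step 1, $k_j\to\infty$, and for large $j$,
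\begin{equation}\label{eq:exit}\tag{A.2}
\|m_{j,k}-m_0\|\le2\delta\quad(0\le k\le k_j),\qquad\|m_{j,k_j}-m_0\|>\delta .
\end{equation}

\emph{Step 3: the size of one displacement.} For large $j$, the map $u_j=c_0^{-1}\circ c_j:D_{4r}\to D_{5r}$ is well defined and holomorphic. By \eqref{eq:hat}, \eqref{eq:exit} and induction on $k$, for $k\le k_j$ one has
$$\hat m_{j,k}=u_j^{\circ k}\quad\text{and}\quad|u_j^{\circ k}-\id|\le2\delta\qquad\text{on }D_{3r}.$$
Following Cartan (1935), consider the average $S_j=k_j^{-1}\sum_{k=0}^{k_j-1}u_j^{\circ k}$. Cauchy's estimate gives $|S_j'-1|\le2\delta/r\le1/2$ on $D_{2r}$. For $z\in D_r$ we have $u_j(z)\in D_{2r}$, and therefore
$$\tfrac12|u_j(z)-z|\le|S_j(u_j(z))-S_j(z)|=\frac{|u_j^{\circ k_j}(z)-z|}{k_j}\le\frac{2\delta}{k_j}.$$
So $W_j=k_j(u_j-\id)$ is bounded by $4\delta\le r/4$ on $D_r$. Passing to a subsequence, $W_j$ converges locally uniformly on $D_r$ to a holomorphic function $W$.

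\emph{Step 4: passage to the limit.} Since $|W|\le r/4$, the flow $\Phi_\tau(z)$ of $W$ is holomorphic for $|\tau|<2$ and $z\in D_{r/2}$. The first $k_j$ iterates of $u_j=\id+W_j/k_j$, started in $D_{r/2}$, remain in $D_{3r/4}$. By the convergence of Euler's method,
$$u_j^{\circ\lfloor\tau k_j\rfloor}\to\Phi_\tau\quad\text{on }D_{r/2},\qquad0\le\tau\le1 .$$
By the identity theorem, the sequence $m_{j,\lfloor\tau k_j\rfloor}$ has only one limit point in the compact set $M$. It thus converges to some $m_\tau\in M$, and $m_\tau(t)=\Phi_\tau(m_0(t))$ for $t$ near $1/2$. This family is continuous on $[0,1]$, and it is an analytic arc on $(0,1)$ by Lemma \ref{lem:an}. It is not constant, because \eqref{eq:exit} gives $\|m_1-m_0\|\ge\delta$.
\end{proof}

\section*{Appendix 3: Proofs of the remaining propositions in Section 4}

\begin{proof}[Proof of Proposition \ref{prop:lie}]
Define the tangent space of an analytic family $h_\lambda$, at a given parameter value, as the span of the functions $\partial_{\lambda_i}h_\lambda/h_\lambda'$. Suppose that it has dimension $k$. One can then select $k$ of the parameters and points $x_1,\dots,x_k\in(0,1)$ so that $(h_\lambda(x_1),\dots,h_\lambda(x_k))$ has a non-singular Jacobian in those parameters. Hence $\cH$ contains a $k$-cube, and $k\le d(\cN)$.

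Choose an analytic family $g_\lambda$ and a point $g=g_{\lambda_0}$ whose tangent space $T$ has the largest possible dimension. By Proposition \ref{prop:arc}, $T\ne\{0\}$. Let $f_\mu$ be any analytic family, with tangent space $T_1$ at $\mu_0$. By the chain rule, the analytic family $f_\mu\circ g_\lambda$ has tangent space $g^*T_1+T$ at $(\mu_0,\lambda_0)$. Maximality gives $g^*T_1\subset T$. Taking $T_1=T$ yields $g^*T=T$, and the injectivity of $g^*$ then gives $T_1\subset T$ in general. Thus $T=V$ and $1\le n\le d(\cN)$.

For any $h\in\cH$, the family $g_\lambda\circ h$ has tangent space $h^*V$ at $\lambda_0$. So $h^*V\subset V$, and equality holds by injectivity.

Finally, let $h_\tau$ be an analytic arc with velocity $X$ at $\tau=0$, and let $Y\in V$. Direct differentiation gives
$$\partial_\tau(h_\tau^*Y)\big|_{\tau=0}=[X,h_0^*Y].$$
The left side belongs to the finite-dimensional space $V$, and $h_0^*Y$ ranges over $V$. Hence $[V,V]\subset V$.
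\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
\emph{Step 1: normal form.} This step is Lie's classical argument. Choose a basis of $V$ with vanishing orders $k_1<\dots<k_n$ at $t=1/2$. Every non-zero element of $V$ has one of these orders. The bracket of elements of orders $k\ne l$ has order exactly $k+l-1$. So $k_{n-1}+k_n-1\le k_n$, which gives $k_{n-1}\le1$ and $n\le3$. If $n=3$, then $k_1=0$ and $k_2=1$, and $k_3=2$ because $k_3-1$ is also an order.

If $n=2$, then $[V,V]$ is one-dimensional, and $V$ has a basis $E,H$ with $[E,H]=E$. If $n=3$, take $H\in V$ with $H(1/2)=0$ and $H'(1/2)=1$. The map $[H,\cdot]$ is triangular in the basis above, with eigenvalues $-1,0,1$. So $V$ has a basis $E,H,F$ with $[E,H]=E$ and $[H,F]=F$.

In both cases put $L=H/E$, which is meromorphic on $\D$. Then $L'=[E,H]/E^2=1/E$. In particular, $L$ is strictly monotone on every subinterval of $(0,1)$ free of its poles. For $n=3$, the logarithmic derivative of $F/H$ is $1/H=L'/L$, so $F$ is a multiple of $LH$. Therefore $V$ is spanned by the functions $L^i/L'$ with $0\le i<n$.

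Let $G$ be the group of real affine maps if $n=2$, and the group of real M\"obius maps if $n=3$. We claim that for each $h\in\cH$,
\begin{equation}\label{eq:mob}\tag{A.3}
L\circ h=R_h\circ L\qquad\text{for some }R_h\in G .
\end{equation}
For $n=2$, the map $h^*$ preserves $[V,V]=\R E$. As $h^*E=1/(L\circ h)'$, the derivative $(L\circ h)'$ is a multiple of $L'$, as claimed. For $n=3$, the identity $h^*V=V$ gives
$$\frac{(L\circ h)^i}{(L\circ h)'}=\frac{P_i(L)}{L'},\qquad i=0,1,2,$$
with real polynomials $P_i$ of degree at most two. So \eqref{eq:mob} holds with $R_h=P_1/P_0$. This rational function is not constant and its square is $P_2/P_0$, so it has degree one.

Take the family $g_\lambda$ from the previous proof, restricted to $n$ parameters whose velocities form a basis of $V$. On a small interval $R_{g_\lambda}=L\circ g_\lambda\circ L^{-1}$, so $R_{g_\lambda}$ is smooth in $\lambda$. Its differential at $\lambda_0$ is injective, because by \eqref{eq:mob} a direction in the kernel has zero velocity. Since $G$ has dimension $n$, the map $\lambda\mapsto R_{g_\lambda}$ is a diffeomorphism from a neighborhood of $\lambda_0$ onto an open subset of $G$.

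\emph{Step 2: $L$ has finitely many poles in $[0,1)$.} Suppose otherwise. The poles accumulate only at $1$, and $L$ maps the interval between two consecutive poles onto $\R$. So $L$ takes each value in $\R\cup\{\infty\}$ along a sequence tending to $1$.

Assume first that some $h\in\cH$ has mean larger than one, with fixed point $q<1$. Take $x\in(q,1)$ with $L(x)=L(q)$. By \eqref{eq:mob}, $L(h^{\circ k}(x))=L(q)$ for all $k$. These points are distinct and converge to $q$, which is impossible for a non-constant meromorphic function. Hence every $h\in\cH$ has $0<h'(1)\le1$.

By Step 1, for small $\tau$ there is $f_\tau\in\cH$, continuous in $\tau$, with $f_0=g$ and $R_{f_\tau}(y)=R_g(e^\tau y)$. Writing $\chi=R_g^{-1}\circ L$, this reads
$$\chi\circ f_\tau=e^\tau L .$$
Let $x_k\to1$ be zeros of $L$ in $(0,1)$. The zeros of $\chi$ are isolated, so $f_\tau(x_k)=g(x_k)$ by continuity in $\tau$. Differentiating in $t$ at $x_k$, where $L'\ne0$, gives $f_\tau'(x_k)=e^\tau g'(x_k)$. Letting $k\to\infty$, we obtain $f_\tau'(1)=e^\tau g'(1)$. On the other hand,
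$$f_\tau'(1)=\lim_{k\to\infty}\frac{1-f_\tau(x_k)}{1-x_k}=\lim_{k\to\infty}\frac{1-g(x_k)}{1-x_k}=g'(1).$$
Since $0<g'(1)\le1$, this is a contradiction for $\tau\ne0$.

\emph{Step 3: the model is affine.} By Step 2, $L$ is monotone near $1$ and has a limit $\ell\in\R\cup\{\infty\}$ there. As $h(1)=1$, every $R_h$ fixes $\ell$. An open set of M\"obius maps has no common fixed point, and the only common fixed point of an open set of affine maps is $\infty$. Hence $n=2$, $\ell=\infty$, and $L\circ h=a_hL+b_h$.

Suppose that $L$ has poles in $[0,1)$, and let $q$ be the largest. Each $h$ is strictly increasing and maps this finite set of poles into itself, so $h(q)=q$. Moreover $L$ maps $(q,1)$ bijectively onto $\R$. By Step 1, some $h$ has $a_h\ne1$. This $h$ is not the identity, and it has a second fixed point in $(q,1)$, which is impossible.

Thus $L$ is analytic on $[0,1)$, and one of $\pm(L-L(0))$ is a linearizing function. Call it $L$ from now on; the span of $1/L'$ and $L/L'$ is unchanged. Monotonicity gives $a_h>0$, and $b_h=L(h(0))\ge0$. By Step 1, $\mathcal D$ has a non-empty interior, and so $d(\cN)=2$.

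\emph{Step 4: uniqueness.} Let $\tilde L$ be another linearizing function for $\cN$. Its parameter space has an interior point $(a,b)$ by Proposition \ref{prop:plane}. By Lemma \ref{lem:an}, the coordinate segments through this point are analytic arcs. Their velocities are $1/(a\tilde L')$ and $\tilde L/(a\tilde L')$. Therefore $1/\tilde L'=[1/\tilde L',\tilde L/\tilde L']$ lies in $[V,V]$, which is spanned by $1/L'$. So $\tilde L$ is a positive multiple of $L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
The identity $h^*V=V$ gives \eqref{eq:E} as an identity between meromorphic functions on $\D$. In particular $h(Z)\subset Z$ for all $h\in\cH$.

Suppose that $d(\cN)=2$, and let $x_0$ be as in Proposition \ref{prop:plane}. The image of $h\mapsto(h(x_0),a_h)$ then has interior points. So it contains a segment on which $h(x_0)$ is fixed and $a_h$ varies. The solution of $y'=aE(y)/E(x)$ depends analytically on $a$, so this segment is an analytic arc by Lemma \ref{lem:an}. Its velocity vanishes at $x_0$. It does not vanish identically, because $h'(x_0)$ is a non-zero constant times $a_h$. This contradicts $V=\R E$ and $E(x_0)\ne0$. Hence $d(\cN)=1$.

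\emph{The case of infinite $Z$.} The set $Z$ has no accumulation point in $[0,1)$. If some $h\in\cH$ had mean larger than one, the orbit of a zero other than its fixed point would accumulate at that fixed point. So all means are at most one. For $z\in Z$, the map $h\mapsto h(z)$ is continuous from $\cH$ into the discrete set $Z$. It is not constant, since $h(h(z))>h(z)$ for $h\ne\id$. Thus $\cH$ is disconnected, and (c) holds.

\emph{The case of finite $Z$.} Each $h\in\cH$ is strictly increasing and so fixes $Z$ pointwise. As $\cH\ne\{\id\}$, either $Z=\{q\}$ or $Z$ is empty. Put $J=(q,1)$ or $J=(0,1)$ accordingly. Rescale $E$ so that it is positive on $J$, and let $\psi$ be a primitive of $1/E$ on $J$. Every $h$ maps $J$ into itself, and \eqref{eq:E} gives
$$\psi\circ h=a_h\psi+b_h\quad\text{on }J .$$
Along a non-constant analytic arc $m_\tau$, the derivative $\partial_\tau m_\tau$ is a multiple of $m_\tau'E$, and hence of $E\circ m_\tau$. After restricting and reparametrizing the arc, we may assume that $\partial_\tau m_\tau=E\circ m_\tau$ for $|\tau|<\epsilon$. Then
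\begin{equation}\label{eq:shift}\tag{A.4}
\psi\circ m_\tau=\psi\circ m_0+\tau\quad\text{on }J .
\end{equation}
Letting $t\to1$ shows that $\psi(1^-)=\infty$.

If $Z$ is empty, then $1/E$ is analytic on $[0,1)$, and $L(t)=\int_0^tds/E(s)$ is a linearizing function. Together with \eqref{eq:shift}, this gives (b).

If $Z=\{q\}$, then $\psi$ maps $J$ onto $\R$. A pgf with $a_h\ne1$ would have a second fixed point in $J$. So $a_h=1$ and $h'E=E\circ h$ for all $h\in\cH$. Take $h\ne\id$, write $h(t)-q=c(t-q)^j+\cdots$ with $c\neq0$, and let $k$ be the order of the zero of $E$ at $q$. Comparing leading terms gives
$$(j-1)(k-1)=0,\qquad jc=c^k .$$
If $k=1$, then $j=1$. If $j=1$, then $c=h'(q)\in(0,1)$, and so $k=1$. The zero is therefore simple, and we rescale $E$ so that $E'(q)=1$. The function
$$K(t)=(t-q)\exp\int_q^t\Bigl(\frac1{E(s)}-\frac1{s-q}\Bigr)ds$$
is analytic on $[0,1)$ and satisfies $K'=K/E$. Hence $K'(q)=1$, $K'>0$ on $(0,1)$, and $K(1^-)=\infty$. For every $h\in\cH$, the functions $K\circ h$ and $K$ have the same logarithmic derivative. So $K\circ h=\theta K$ with $\theta=h'(q)\in(0,1]$, and (a) holds.
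\end{proof}

\section*{Bibliography}

\begin{description}
\item[] Alsmeyer, G., Hoang, V.H. (2025). Power-fractional distributions and branching processes. arXiv:2503.18563.

\item[] Bing, R.H., Borsuk, K. (1965). Some remarks concerning topologically homogeneous spaces. \emph{Annals of Mathematics}, 81, 100--111.

\item[] Brown, D.R., Houston, R.S. (1987). Cancellative semigroups on manifolds. \emph{Semigroup Forum}, 35, 279--302.

\item[] Bunge, J. (1996). Composition semigroups and random stability. \emph{Annals of Probability}, 24, 1476--1489.

\item[] Cartan, H. (1935). \emph{Sur les groupes de transformations analytiques}. Paris: Hermann.

\item[] Goryainov, V.V. (2002). Koenigs function and fractional iterates of probability generating functions. \emph{Sbornik: Mathematics}, 193, 1009--1025.

\item[] Hofmann, K.H. (1994). Semigroups and Hilbert's fifth problem. \emph{Mathematica Slovaca}, 44, 365--377.

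\item[] Hurewicz, W., Wallman, H. (1941). \emph{Dimension Theory}. Princeton University Press.

\item[] Karlin, S., McGregor, J. (1968). Embeddability of discrete time simple branching processes into continuous time branching processes. \emph{Transactions of the American Mathematical Society}, 132, 115--136.

\item[] Lawson, J., Madison, B. (1970). Peripheral and inner points. \emph{Fundamenta Mathematicae}, 69, 253--266.

\item[] Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika}, 84, 641--652.

\item[] Nadler, S.B. (1992). \emph{Continuum Theory: An Introduction}. New York: Marcel Dekker.

\item[] Sagitov, S., Lindo, A. (2016). A special family of Galton--Watson processes with explosions. In \emph{Branching Processes and Their Applications}. Springer. arXiv:1502.07538.

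\item[] Sarantsev, A. (2026). Random stability of random variables. arXiv:2603.28093.

\item[] Spanier, E.H. (1966). \emph{Algebraic Topology}. New York: McGraw-Hill.

\item[] Valero, J., Ginebra, J. (2025). On statistical model extensions based on randomly stopped extremes. \emph{SORT}, 49, 43--72.

\item[] Valero, J., Ginebra, J. (2026). Stopping models closed under pgf composition, and the stability of randomly stopped model extensions. arXiv:2609.30106.
\end{description}

\end{document}
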